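# A Short Proof of the Characterization of Markov Equivalence of Relational Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Honavar (2016) showed that, under path semantics, two Relational Causal Models (RCMs) are Markov equivalent exactly when their ground graphs are Markov equivalent on every relational skeleton. We prove this theorem directly from the definition of *d*-separation. The proof rests on one observation: the local Markov statements of a ground graph are already instances of relational queries. It needs no unshielded triples, no specially built skeleton, and no graphical criterion for the equivalence of DAGs. The same argument characterizes inclusion between independence models, and it also applies under bridge burning semantics.

## 1 INTRODUCTION

Conditional independence determines a causal model only up to Markov equivalence, so a description of this equivalence tells us how much constraint-based causal discovery can achieve. In relational domains the question arises at two levels. A Relational Causal Model (RCM; Maier et al., 2010) is a template that produces a directed acyclic graph (DAG), called a *ground graph*, from each network of entities and relationships. Independence queries are posed to the template. Each query views the network from one base item and cannot in general single out other items. It is therefore not obvious that queries detect every difference between the independence models of two ground graphs.

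Maier et al. (2013a,b) studied such queries under *bridge burning semantics* (BBS) by means of abstract ground graphs, a representation that Lee and Honavar (2015) found to be incomplete. Lee and Honavar (2016, Theorem 3) then adopted *path semantics* and proved that queries do detect every difference. Their proof, the only one we know, begins with the theorem of Verma and Pearl (1990) that inequivalent DAGs differ in an adjacency or in an unshielded collider. A difference in adjacency is handled by passing to a special skeleton in which just one relational path links two given items. A difference in colliders is handled by lifting the collider to a *canonical unshielded triple*, reversing that triple if necessary, and examining a separating set.

We avoid this division into cases. The parents of a ground vertex can be named exactly from that vertex's own perspective, so a model that satisfies the queries of another inherits its local Markov statements on every skeleton. Local statements imply global ones by a classical result (Verma and Pearl, 1988). A reader who accepts that result needs only the proof of Theorem 3. To leave no work inside a citation, we also prove the required form of it, by rerouting a single walk.

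This paper provides: (i) a self-contained proof of the characterization; (ii) with no further work, its extension from equality to inclusion of independence models; and (iii) its extension to BBS, where the symmetry of reachability used in the earlier proof fails.

## 2 PRELIMINARIES

Our notation is mostly that of Lee and Honavar (2016). In a DAG $\mathcal G$, the set of parents of $u$ is $pa(\mathcal G,u)$. A *descendant* of $u$ is a vertex reached from $u$ by a directed path of positive length. The set $an(\mathcal G,S)$ consists of $S$ and all vertices with a descendant in $S$. A *walk* may traverse edges in either direction and may repeat vertices and edges, whereas a *path* repeats no vertex. An interior occurrence of a vertex on a walk is a *collider* if both neighboring edges of the walk point to it.

**d-separation** A walk is *open* given a set $C$ if its colliders are exactly its occurrences of vertices of $C$. In particular, its ends lie outside $C$. We write $A\perp_{\mathcal G}B\mid C$ if no walk between $A$ and $B$ is open given $C$, and we let $\mathcal I(\mathcal G)$ be the set of these statements. This is the standard formulation of *d*-separation by walks (Shachter, 1998; Koster, 2002).[^1] The three sets may overlap, as they do in relational queries. Members of $A$ or $B$ that lie in $C$ are then ignored, just as in probabilistic conditional independence.

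Every DAG has the *local Markov property*:

$$u\perp_{\mathcal G}v\mid pa(\mathcal G,u)\quad\text{if $v$ is neither $u$ nor a descendant of $u$.}\tag{1}$$

Indeed, a walk from $u$ that is open given $pa(\mathcal G,u)$ cannot step first to a parent, which would not be a collider. It cannot then contain a collider, since the first one would be both a descendant and a parent of $u$. Hence the walk is directed away from $u$.

[^1]: Pearl (2000) asks instead for a path with all colliders in $an(\mathcal G,C)$ and all other vertices outside $C$. Such a path becomes an open walk if at each collider we insert a shortest directed trip to $C$ and back. Conversely, an open walk meets Pearl's two conditions, and deleting the part between two occurrences of a vertex $w$ preserves them. If the merged occurrence is not a collider, then one of the original two was not. If it is a collider, then the first occurrence either was a collider or, by acyclicity, led along directed edges to one.

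**Relational Domain** A *schema* $\mathcal S$ lists entity classes and relationship classes, together called item classes. It specifies the attribute classes of each item class, the entity classes participating in each relationship class, and a cardinality, *one* or *many*, for each participation. A *skeleton* $\sigma\in\Sigma_{\mathcal S}$ is a finite bipartite graph of entity items and relationship items. Each relationship item is adjacent to exactly one entity of each participating class. If $card(R,E)=one$, each entity of class $E$ is adjacent to at most one item of class $R$.

### 2.1 RELATIONAL CAUSAL MODEL

A *relational path* is a sequence of item classes in which consecutive classes are related by participation, no segment has the form $[E,R,E]$, and a segment $[R,E,R]$ occurs only if $card(R,E)=many$. The sequence of classes along any path in a skeleton is thus a relational path. Its first class is called its *perspective*.

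For an item $i$ of that class, a relational path $P$ determines a *terminal set* $P|_i^\sigma$ of items (Section 3). A *relational variable* $P.Y$ adds an attribute class $Y$ of the last class of $P$, and $P.Y|_i^\sigma=\{k.Y\mid k\in P|_i^\sigma\}$. For a set of relational variables we take the union. We write $\mathcal V_X$ for $[I].X$, where $I$ is the item class that owns $X$.

An RCM $\mathcal M$ is a set of *dependencies* $P.Y\to\mathcal V_X$ whose two sides have the same perspective. The causes of $\mathcal V_X$ form the set $pa(\mathcal M,\mathcal V_X)$. RCMs are required to be acyclic at the level of attribute classes. That is, setting $Y\prec X$ for each dependency $P.Y\to\mathcal V_X$ generates a strict partial order $\prec$.

The *ground graph* $\mathcal G_\sigma^{\mathcal M}$ has a vertex $i.X$ for each attribute of each item of $\sigma$, and its edges are given by

$$pa(\mathcal G_\sigma^{\mathcal M},\,i.X)=pa(\mathcal M,\mathcal V_X)|_i^\sigma.\tag{2}$$

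Consequently, $k.Z$ can be a descendant of $i.X$ only if $X\prec Z$.

**Relational d-separation** A *query* $U\perp V\mid\mathbf W$ consists of relational variables with a common perspective. It holds in $\mathcal M$ if $U|_i^\sigma$ and $V|_i^\sigma$ are *d*-separated by $\mathbf W|_i^\sigma$ in $\mathcal G_\sigma^{\mathcal M}$, for every skeleton $\sigma$ and every item $i$ of that perspective. We let $\mathcal I(\mathcal M)$ be the set of queries that hold in $\mathcal M$.

## 3 RCM SEMANTICS

Under *path semantics*, $k\in P|_i^\sigma$ if some path from $i$ to $k$ in $\sigma$ has class sequence $P$. The main theorem uses only two immediate consequences.

- **(S1)** If $P$ consists of one class, then $P|_i^\sigma=\{i\}$. Otherwise $i\notin P|_i^\sigma$.
- **(S2)** An item $k$ lies in $P|_i^\sigma$ for some $P$ if and only if $i$ and $k$ are connected in $\sigma$.

Under *BBS*, the terminal set of $P=[I_1,\dots,I_n]$ is the last of the layers $L_1,\dots,L_n$. Here $L_1=\{i\}$, and $L_m$ consists of the items of class $I_m$ that have a neighbor in $L_{m-1}$ and belong to no earlier layer. Property (S1) and the "only if" part of (S2) are again immediate. For the "if" part, let $P$ be the class sequence of a shortest path from $i$ to $k$. The $m$th item of that path is at distance $m-1$ from $i$, too far to belong to an earlier layer, so by induction it belongs to $L_m$.

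## 4 MARKOV EQUIVALENCE OF RCMS

**Definition 1** (Markov Equivalence)**.** RCMs $\mathcal M$ and $\mathcal M'$ are *Markov equivalent*, written $[\mathcal M]=[\mathcal M']$, if $\mathcal I(\mathcal M)=\mathcal I(\mathcal M')$. The same terminology and notation apply to DAGs.

### 4.1 FROM LOCAL TO GLOBAL STATEMENTS IN DAGS

We begin with the classical ingredient. When the order below contains the edges of $\mathcal G$, as it will in our application, the lemma follows from Verma and Pearl (1988, Theorem 2). Kočka et al. (2001, Lemma 5.2) give a close variant that conditions on the parents of both vertices. Our proof takes the ideas of an ancestral set and a maximal vertex from Lauritzen et al. (1990), but needs neither induction nor the graphoid axioms.

**Lemma 2.** *Let $\mathcal G$ and $\mathcal G'$ be DAGs on the same vertices, and let $\prec$ be a strict partial order on these vertices. Suppose that*

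$$u\perp_{\mathcal G'}v\mid pa(\mathcal G,u)\quad\text{for all distinct $u,v$ with $u\not\prec v$.}\tag{3}$$

*Then $\mathcal I(\mathcal G)\subseteq\mathcal I(\mathcal G')$.*

*Proof.* Take a walk in $\mathcal G'$ from $a$ to $b$ that is open given $C$. We construct such a walk in $\mathcal G$, and may assume $a\ne b$. Write $pa(u)=pa(\mathcal G,u)$ and $T=an(\mathcal G,\{a,b\}\cup C)$.

Cut the walk at every occurrence of a vertex of $T\setminus C$. Each piece has its ends $x,y$ in $T\setminus C$, and an interior occurrence lies in $T$ exactly when it is a collider. Let $u$ be $\prec$-maximal among the vertices of $T$ on the piece. We claim that all these vertices lie in $\{u\}\cup pa(u)$. Otherwise, take a shortest subwalk of the piece joining $u$ to some $v\in T\setminus(\{u\}\cup pa(u))$. By minimality, and because $pa(u)\subseteq T$, an interior occurrence on this subwalk lies in $pa(u)$ exactly when it lies in $T$, that is, exactly when it is a collider. The subwalk is therefore open given $pa(u)$. Since $u\not\prec v$, this contradicts (3).

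We can thus replace each piece by the walk $x\to u\leftarrow y$ of $\mathcal G$, omitting the first edge if $x=u$ and the second if $y=u$. The result is a walk in $\mathcal G$ from $a$ to $b$, inside $T$, on which vertices of $C$ occur only as colliders.

At each collider, insert a trip down a shortest directed path to $\{a,b\}\cup C$ and back. Vertices of $C$ still occur only as colliders, and every collider now lies in $\{a,b\}\cup C$. A shortest subwalk joining $a$ and $b$ has neither of them in its interior, so it is open given $C$. □

### 4.2 THE CHARACTERIZATION

We now show that relational queries supply hypothesis (3). The queries we use are instances of the relational Markov condition (Maier et al., 2013b), which Lee and Honavar (2016) also invoke in their adjacency case. The point here is that these queries alone determine the whole ground independence model.

**Theorem 3.** *Let $\mathcal M$ and $\mathcal M'$ be RCMs on a schema $\mathcal S$. Under path semantics, and also under BBS,*

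$$\mathcal I(\mathcal M)\subseteq\mathcal I(\mathcal M')\iff\forall_{\sigma\in\Sigma_{\mathcal S}}\ \ \mathcal I(\mathcal G_\sigma^{\mathcal M})\subseteq\mathcal I(\mathcal G_\sigma^{\mathcal M'}).$$

*In particular,*

$$[\mathcal M]=[\mathcal M']\iff\forall_{\sigma\in\Sigma_{\mathcal S}}\ \ [\mathcal G_\sigma^{\mathcal M}]=[\mathcal G_\sigma^{\mathcal M'}].$$

*Proof.* (If part) A query holds when all its ground instances do, so inclusion passes from the ground graphs to the models.

(Only if part) Fix $\sigma$, and put $\mathcal G=\mathcal G_\sigma^{\mathcal M}$ and $\mathcal G'=\mathcal G_\sigma^{\mathcal M'}$. Order the vertices by letting $i.X\prec k.Z$ when $X\prec Z$ in $\mathcal M$. By Lemma 2, it suffices to verify (3) for distinct $u=i.X$ and $v=k.Z$ with $X\not\prec Z$.

We may assume that $v\notin pa(\mathcal G,u)$ and that some walk of $\mathcal G'$ joins $u$ and $v$, since otherwise (3) is trivial. By (2) and (S2), $i$ and $k$ are then connected in $\sigma$, so $k\in P|_i^\sigma$ for some $P$. The variable $P.Z$ is neither $\mathcal V_X$ nor one of its causes, because $v$ is neither $u$ nor a parent of $u$ in $\mathcal G$. Consider the query

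$$\mathcal V_X\perp P.Z\mid pa(\mathcal M,\mathcal V_X).\tag{4}$$

In any ground graph of $\mathcal M$ and at any base item $j$, its conditioning set is the parent set of $j.X$, by (2). The set $P.Z|_j$ does not contain $j.X$, by (S1), and contains no descendant of $j.X$, since $X\not\prec Z$. By (1), query (4) holds in $\mathcal M$, and hence in $\mathcal M'$. Evaluating it at $\sigma$ and $i$ gives $u\perp_{\mathcal G'}v\mid pa(\mathcal G,u)$, as required.

Applying the result in both directions gives the statement about equivalence. □

Under path semantics, the second statement is Theorem 3 of Lee and Honavar (2016). Our proof never constructs a skeleton. It therefore remains valid if $\Sigma_{\mathcal S}$ is replaced throughout, including in the definition of a query holding, by any family of skeletons, even a single one.

### 4.3 THE PATTERN OF AN RCM

The proof of the main theorem is complete. We also record how the description by patterns (Lee and Honavar, 2016, Lemma 5) follows from it. This subsection assumes path semantics and uses the full family $\Sigma_{\mathcal S}$.

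An *unshielded collider* is a configuration $x\to y\leftarrow z$ with $x$ and $z$ distinct and non-adjacent. Here only, we use the theorem of Verma and Pearl (1990): two DAGs on the same vertices are Markov equivalent if and only if they have the same adjacencies and unshielded colliders.

Write $\tilde P$ for the reverse of $P$. An *undirected dependency* is obtained by identifying $P.X\to\mathcal V_Y$ with $\tilde P.Y\to\mathcal V_X$. The next definition is Lee and Honavar's, expressed directly through ground graphs.

**Definition 4** (Pattern)**.** Let $\mathfrak C^{\mathcal M}$ be the set of triples $(X,Y,Z)$ for which some ground graph of $\mathcal M$ contains an unshielded collider $i.X\to j.Y\leftarrow k.Z$. The *pattern* of $\mathcal M$ keeps a dependency $P.X\to\mathcal V_Y$ directed if $(X,Y,Z)\in\mathfrak C^{\mathcal M}$ for some $Z$, and makes all other dependencies undirected.

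**Corollary 5.** *Under path semantics, two RCMs on the same schema are Markov equivalent if and only if their patterns agree.*

*Proof.* The undirected dependencies determine all ground adjacencies, because $k\in P|_i^\sigma$ is equivalent to $i\in\tilde P|_k^\sigma$. The converse also holds. Given $P$, form a chain of distinct items from $i$ to $k$ with class sequence $P$, and attach a new entity to each relationship item for every participating class it lacks. The restrictions on relational paths make this a skeleton. It is a tree, so $i.Y$ and $k.X$ are adjacent in its ground graph exactly when the model contains $P.X\to\mathcal V_Y$ or its reverse.

Suppose the models are equivalent. By Theorem 3, their ground graphs have the same adjacencies and unshielded colliders. The models thus have the same undirected dependencies and the same set $\mathfrak C$. For $(X,Y,Z)\in\mathfrak C$, acyclicity directs every dependency between $X$ and $Y$ towards $Y$ in both models. Hence the patterns agree.

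Suppose the patterns agree. Then the ground adjacencies agree. The dependencies that produce a ground unshielded collider of either model are directed in the common pattern, so they produce the same collider in the other model. The ground graphs are therefore equivalent, and Theorem 3 applies. □

## 5 SUMMARY AND DISCUSSION

The characterization of Markov equivalence of RCMs follows from the single family of queries (4). These queries hold because they are local Markov statements, and they suffice because their instances include every nontrivial statement in (3). Adjacencies and unshielded colliders never have to be compared. This is why the argument also handles inclusion, for which such comparisons are insufficient even in ordinary DAGs (Kočka et al., 2001).

We have not revisited the algorithmic results of Lee and Honavar (2016), namely the enumeration of canonical unshielded triples, the completion of patterns, and the RpCD algorithm. Canonical unshielded triples remain useful there for selecting a small number of tests.

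Two directions seem worth pursuing. (i) Theorem 3 holds under BBS, but our proof of Corollary 5 uses symmetric reachability, so a compact representation of equivalence classes under BBS needs a further argument. (ii) Query (4) relies on an order of the attribute classes, and it would be useful to know what replaces it when only the ground graphs are required to be acyclic.
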